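# Bounded-Error Max-Convolution Below the Cost of Rounding and FFT

Claude

*Autonomous unpublished manuscript*

## Abstract

Pfeuffer and Serang approximate max-convolution by computing $p$-norms with the fast Fourier transform (FFT). For a prescribed absolute error $\varepsilon$ and vectors of lengths $n\ge k$, the best known approximation method instead rounds the inputs and transforms a grid of about $n/\varepsilon$ cells, in $O(\varepsilon^{-1}n\log k)$ steps. We improve this bound for every polynomially small error $\varepsilon\le k^{-\kappa}$. The first method is deterministic and takes $\tilde O(\varepsilon^{-1}n\min(n/k,k)^{-\delta})$ steps, where $\delta>0$ depends only on $\kappa$. It saves a polynomial factor whenever the lengths differ by a polynomial factor. The second method is randomized and handles arbitrary vectors of equal length in $O(\varepsilon^{-1}k(\log\log k)^2)$ steps. We also obtain a polynomial speedup for approximate Viterbi decoding of long sequences with a Toeplitz transition matrix. Finally, we disprove the error bound conjectured for the null space projection method, and show that combining a fixed list of norms cannot beat rounding.

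## 1 Introduction

Max-product inference on an additive factor, grayscale dilation of an image, and a step of Viterbi decoding with a Toeplitz transition matrix all perform the same computation. For nonnegative vectors $L$ and $R$ of lengths $n\ge k$, it is the max-convolution

$$M[m]=\max_\ell u^{(m)}[\ell],\qquad u^{(m)}[\ell]=L[\ell]\,R[m-\ell].$$

We scale the inputs into $[0,1]$. An absolute error of $\varepsilon$ then corresponds to $\varepsilon\cdot\max L\cdot\max R$ on the original problem, which is the measure used by Pfeuffer and Serang [14].

Known methods are either exact or approximate. Alman and Vassilevska Williams [2] gave the first truly subquadratic exact method, and the exponent for polynomially bounded integer weights has since fallen to about $1.92$ [17, 18].

Among approximate methods, Serang [16] replaced the maximum by a $p$-norm, which one FFT convolution computes at all indices. Pfeuffer and Serang [14] proved an error bound for a piecewise version with runtime $O(k\log k\log\log k)$. At fixed machine precision, that bound tends to the trivial one as $k$ grows. They also conjectured a bound independent of $k$ for an $O(k\log k)$ projection method. Related numerical estimates appear in [5].

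An arbitrary error $\varepsilon$ can be guaranteed by rounding the logarithms of the entries to integers and treating them as a second coordinate of a standard convolution. Rounding of this kind underlies the known approximation schemes for $(\min,+)$-convolution [4, 13]. Here it costs $O(\varepsilon^{-1}n\log k)$ steps. To our knowledge, no polynomially faster method was known until $\varepsilon$ drops to about $k^{-0.92}$, where the exact methods take over.

We improve on rounding for all $\varepsilon\le k^{-\kappa}$, with $\kappa>0$ arbitrarily small.

| Task | Rounding | This paper |
|---|---|---|
| Lengths $n\ge k$ | $O(\varepsilon^{-1}n\log k)$ | $\tilde O(\varepsilon^{-1}n\min(n/k,k)^{-\delta})$ |
| $B\le k$ pairs of length $k$ sharing $R$ | $O(B\varepsilon^{-1}k\log k)$ | $\tilde O(B^{1-\delta}\varepsilon^{-1}k)$ |
| One pair of length $k$ | $O(\varepsilon^{-1}k\log k)$ | $O(\varepsilon^{-1}k(\log\log k)^2)$, randomized |
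| Viterbi, $T$ steps, log-score loss $\varepsilon$ per step | $\tilde O(T\varepsilon^{-1}k)$ | $\tilde O(T\varepsilon^{-1}k\min(\lceil\varepsilon T\rceil,k)^{-\delta})$ |

For one pair of equal length, the worst-case gain is only about a logarithmic factor. We also obtain a polynomial gain in that setting, but with a weaker guarantee at certain indices (Theorem 3). A polynomial gain with error $\varepsilon$ at every index remains open.

The closest technical work is that of Fischer, Jin, Polak and Uznański [9] on Hamming distances and min-max convolution. They compute sums of sparse convolutions, and transposed forms of that problem, faster than one FFT per pair. Section 3.1 follows their method: the carry identity, the splitting of the Fourier transform into sparse and compressed parts, and the use of rectangular matrix multiplication all come from their paper. Combined with Section 2.3, their method already gives some polynomial saving when $B$ is a fixed power of $k$.

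We apply this method to max-convolution and let its block size depend on $B$. This gives a saving of $B^\delta$ with one $\delta$ for all $B\le k$, including polylogarithmic $B$. The result for equal lengths depends on that last range.

## 2 Methods

We first examine the two existing approximate methods and then describe two faster ones.

Fix constants $0<\kappa\le1\le c$ and assume $k^{-c}\le\varepsilon\le k^{-\kappa}$, with $k$ sufficiently large. We use a word RAM with logarithmic word size, and input entries have $O(\log k)$ bits. Implied constants may depend on $\kappa$ and $c$. The notation $\tilde O$ also hides a fixed power of $\log k$ (of $\log N$ in Proposition 2 and its proof). "With high probability" means with probability at least $1-k^{-a}$, for any prescribed constant $a$.

### 2.1 Norm-Based Methods

Let $v\in[0,1]^k$ have maximum $1$, and put $\mu_j=\sum_\ell v[\ell]^j$. The projection method of [14] estimates this maximum by the larger root of

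$$(\mu_1\mu_3-\mu_2^2)x^2+(\mu_2\mu_3-\mu_1\mu_4)x+(\mu_2\mu_4-\mu_3^2).$$

Its error bound rests on the conjecture that this root lies in $(0.7,1]$.

The conjecture is false. Take one entry $1$, thirty-two entries $1/2$ and 256 entries $1/8$. Then $(\mu_1,\dots,\mu_4)=(49,13,11/2,49/16)$. The polynomial is proportional to $536x^2-419x+51$, whose larger root is less than $0.631$.

No positive constant can replace $0.7$. Take one entry $1$ and $K$ copies each of $a$ and $a/2$, where $0<a<1$. As $K\to\infty$, the polynomial divided by $K^2$ tends to a positive multiple of $(x-a)(x-a/2)$, so its larger root tends to $a$.

Other ways of combining norms face a general limit.

**Proposition 1.** Let $1/k\le\varepsilon\le1/6$ and $W=\lfloor1/(3\varepsilon)\rfloor$, and fix exponents $p_1,\dots,p_r>0$. Suppose that the maximum of every $v\in[0,1]^k$ can be estimated within $\varepsilon$ from the sums $\sum_\ell v[\ell]^{p_i}$, each known up to absolute error $\tau$. Then

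$$r\ge\frac{W\log(k/W)}{\log(1+k/\tau)}.$$

*Proof.* We use the pigeonhole argument familiar from Siegel's lemma. Give each of the values $1/W,2/W,\dots,1$ a multiplicity between $0$ and $\lfloor k/W\rfloor$, and pad with zeros. There are more than $(k/W)^W$ choices. Their tuples of sums lie in at most $(1+k/\tau)^r$ cubes of side $\tau$.

If the inequality fails, two choices share a cube. Replace their common entries by zeros. The sums still differ by at most $\tau$, and the two vectors now have no nonzero value in common. They are not both zero, so their maxima differ by at least $1/W\ge3\varepsilon$. No estimate serves both. ∎

For $\tau=k^{-O(1)}$ and $\varepsilon=k^{-\kappa}$ with $\kappa<1$, such a method therefore needs $\Omega(1/\varepsilon)$ norms. At one FFT per norm, this is already the cost of rounding.

### 2.2 Rounding Method

Choose a step $\Delta\in(0,1)$ and a cutoff $\varphi\in(0,1)$. Give each entry $x\ge\varphi$ an integer weight $w(x)\ge0$ such that

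$$e^{-2\Delta}x\le e^{-\Delta w(x)}\le x.$$

The slack allows logarithms to be computed with finite precision. Entries below $\varphi$ get weight $\infty$. Finite weights are at most $W=\lceil\Delta^{-1}\ln(1/\varphi)\rceil+2$.

The weight of a pair $(\ell,m-\ell)$ is the sum of its two weights. Let $C[m]$ be the least weight of a pair at index $m$, so that $C$ is a $(\min,+)$-convolution. Two facts follow directly:

- **(R1)** A pair of weight $w$ has product at least $e^{-\Delta w}$.
- **(R2)** If $M[m]\ge\varphi$, a maximizing pair has a finite weight $w$, and $e^{-\Delta C[m]}\ge e^{-\Delta w}\ge(1-4\Delta)M[m]$.

For vectors of length $k$, represent an index $\ell$ of finite weight $w$ by a one at position $\ell+2kw$ of a $0/1$ vector. In the standard convolution of two such vectors, position $m+2kw$ counts the pairs of index $m$ and weight $w$. We call this position the *cell* $(m,w)$. The rounding method computes all $O(kW)$ cells.

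### 2.3 Selected-Entry Method

The two $0/1$ vectors contain only $k$ ones each. Moreover, if $C$ is found one bit at a time, only three cells per index are needed in each round. This refinement is standard (see, e.g., [11]).

**Algorithm 1.** The inputs are weight vectors $A_0,A_1,\dots,A_B$ of length $k$, with entries in $\{0,\dots,W,\infty\}$. The outputs are the $(\min,+)$-convolutions $C_b$ of $A_b$ with $A_0$, for $1\le b\le B$.

1. Replace $\infty$ by $W'=2W+1$. Choose the least $j_0$ with $2^{j_0}>W'$, and set every $C_b[m]=0$.
2. For $j=j_0-1,\dots,0$:
   - Form the $0/1$ vectors for the weights $\lfloor A_b[\ell]/2^j\rfloor$, for $0\le b\le B$.
   - For each $b\ge1$ and each $m$, compute the cells $(m,w)$ with $w\in2C_b[m]+\{0,1,2\}$.
   - Replace $C_b[m]$ by the least of these $w$ whose cell is nonzero.
3. Report values greater than $2W$ as $\infty$.

The cells are computed by the following result, proved in Section 3.1.

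**Proposition 2.** For every $\sigma\in(0,1)$ there is $\delta\in(0,1)$ with the following property. Let $1\le B\le N$. Let $f,a_1,\dots,a_B\in\{0,1\}^N$ be given as lists of at most $N^{1-\sigma}$ ones each, and let $Z_1,\dots,Z_B\subseteq\{0,\dots,N-1\}$ have size at most $N^{1-\sigma}$ each. Then all entries $(a_b*f)[z]$ with $z\in Z_b$ can be computed deterministically in $\tilde O(B^{1-\delta}N)$ steps.

### 2.4 Sampled Method for Equal Lengths

A long vector can be cut into many pieces that share $R$, so Algorithm 1 benefits from unequal lengths. When the lengths are equal, we make them unequal by sampling.

**Algorithm 2.** The inputs are $L,R\in[0,1]^k$ and an integer $5\le t\le\sqrt k$. Choose a prime $P_1\in(2k,4k]$. Repeat the following $O(\log k)$ times, keeping the largest estimate at each index.

1. Draw $a\in\mathbb Z_{P_1}\setminus\{0\}$ and $b\in\mathbb Z_{P_1}$ uniformly.
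2. Move $L[\ell]$ to position $a\ell\bmod P_1$ and $R[j]$ to position $(aj+b)\bmod P_1$. Fill unused positions with zeros.
3. Keep only the first $k'=\lceil P_1/t\rceil$ positions of the second vector.
4. Max-convolve the two vectors with error $\varepsilon/2$ (Theorem 1), and fold the result modulo $P_1$ by taking maxima.
5. Read the estimate for $m$ at position $(am+b)\bmod P_1$.

## 3 Results

We first prove Proposition 2. We then derive the error and runtime bounds for max-convolution and apply them to hidden Markov models.

### 3.1 Runtime Analysis for Selected Entries

Fix constants $s=\lceil12/\sigma\rceil$ and $q=2^s$. Choose $\theta\in(0,1/4]$ with $2\operatorname{ent}(2\theta)\le\sigma/4$, where $\operatorname{ent}$ is binary entropy. Put

$$\beta=\frac{2\theta^2}{s\ln2}<1,\qquad d=\lceil\log_qN\rceil,\qquad Q=q^d\le qN.$$

We may assume that $N$ is large. By the prime number theorem for arithmetic progressions, there is a prime $P\in(N,2N]$ with $P\equiv1\pmod q$. We find $P$ and a primitive $q$-th root of unity $\omega\in\mathbb F_P$ by direct search in $\tilde O(N)$ steps. The required counts are at most $N$, so it suffices to compute in $\mathbb F_P$.

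#### 3.1.1 Removing Carries

We first pass from integer addition to addition in $\mathbb Z_q^d$, using the binomial construction of [9].

Identify an integer in $[0,Q)$ with its vector of $d$ base-$q$ digits. Write $|\xi|$ for the sum of the entries of a vector, and $-z$ for the negated digit vector of $z$. Let

$$\mathcal A=\{(\alpha_0,\dots,\alpha_d)\in\mathbb Z_{\ge0}^{d+1}:\alpha_0=\alpha_d=0,\ |\alpha|\le2d\}.$$

This set has $\binom{3d-1}{d-1}\le8^d$ elements. For $\xi\in\mathbb Z^d$ and $\alpha\in\mathcal A$, define a coefficient, a position and a label:

$$\gamma(\xi,\alpha)=\prod_{i=0}^{d-1}\binom{(\xi_i+\alpha_i)/q}{\alpha_{i+1}},\qquad \pi(\xi,\alpha)=(\xi_i+\alpha_i)_{i<d}\in\mathbb Z_q^d,\qquad \lambda(\xi,\alpha)=|\xi|-(q-1)|\alpha|.$$

**Lemma 1.** Let $x,y,z\in[0,Q)$. Sum $\gamma(x,\alpha)\gamma(y,\alpha')\gamma(-z,\alpha'')$ over those $\alpha,\alpha',\alpha''\in\mathcal A$ for which the three positions sum to zero and the three labels sum to zero. The result is $1$ if $x+y=z$ as integers, and $0$ otherwise.

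*Proof.* Put $v_i=x_i+y_i-z_i$ and group the terms by $g=\alpha+\alpha'+\alpha''$. The position condition says that each $g'_{i+1}=(v_i+g_i)/q$ is an integer. These integers are nonnegative because $v_i>-q$.

The label condition says that $|v|=(q-1)|g|$, or equivalently $|g'|=|g|$. It implies $|g|\le2d$, so every way of splitting $g$ into three nonnegative vectors occurs in the sum.

Sum over the splittings of $g_d$, then of $g_{d-1}$, and so on down to $g_1$. At each stage Vandermonde's identity combines three binomial coefficients into $\binom{g'_i}{g_i}$, which does not depend on how $g_{i-1}$ is split. Hence $g$ contributes

$$\prod_{i=1}^d\binom{g'_i}{g_i}.$$

Since $|g'|=|g|$, this product is $1$ if $g'_i=g_i$ for all $i\ge1$, and $0$ otherwise.

Equality means that $v_i+g_i=qg_{i+1}$ for all $i<d$, with $g_0=g_d=0$. These equations force $\sum_iv_iq^i=0$. Conversely, if $x+y=z$, their unique solution is the vector of carries, and it satisfies both conditions. ∎

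The identity holds in $\mathbb F_P$ because $P>\max(q,2d)$.

Replace each one of $a_b$, at position $x$, by the values $\gamma(x,\alpha)$ at the positions $\pi(x,\alpha)$. Keep a separate vector for each label, and add values that coincide. Do the same for $f$, and replace each requested $z$ by the positions $\pi(-z,\alpha'')$.

There are $O(d)$ labels. By Lemma 1, it suffices to solve $O(d^2)$ problems on $\mathbb Z_q^d$, one for each pair of input labels. Each problem has one shared vector and $B$ others. Every support and every request set has size at most

$$8^dN^{1-\sigma}\le Q^{1-3\sigma/4}.$$

Let $F=(\omega^{xy})_{x,y\in\mathbb Z_q}$ and $\Phi=F^{\otimes d}$. Writing $f$ and $a$ for the new vectors, the value needed at a requested position $\zeta$ is

$$\sum_{\xi+\eta+\zeta=0}a[\xi]f[\eta]=(\Phi D\Phi a)[\zeta],\qquad D=Q^{-1}\operatorname{diag}(\Phi f).\tag{1}$$

The matrix $D$ is shared by all $B$ vectors and costs $\tilde O(Q)$ steps to compute.

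#### 3.1.2 Splitting the Fourier Transform

The next lemma is a non-rigidity statement of the kind proved in [1, 3, 8].

**Lemma 2.** Let $h\ge1$, $H=q^h$ and $E=F^{\otimes h}$. In $O(H^3)$ field operations we can write $E=S+UV$, where $S$ has at most $H^{\sigma/4}$ nonzeros per column and $U$ has $\rho\le\min(H,4sH^{1-\beta})$ columns.

*Proof.* The radix-two FFT writes $F$ as a product of $s$ layers $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)\otimes I$, together with permutation and diagonal matrices. Also,

$$\begin{pmatrix}1&1\\1&-1\end{pmatrix}=Y\begin{pmatrix}1&0\\0&-2\end{pmatrix}Y^{\mathsf T},\qquad Y=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

Thus $E$ is a product of permutation matrices, diagonal matrices, and $2s$ factors equal to $Y^{\otimes h}\otimes I$ or its transpose.

Index $Y^{\otimes h}$ by subsets of $\{1,\dots,h\}$. Its $(X,X')$ entry is nonzero exactly when $X'\subseteq X$. Set to zero the rows with $|X|>(1/2+\theta)h$ and the columns with $|X'|<(1/2-\theta)h$. By Hoeffding's inequality, this changes $Y^{\otimes h}\otimes I$ by a matrix of rank at most $2He^{-2\theta^2h}=2H^{1-\beta}$.

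Every remaining entry has $|X\setminus X'|\le2\theta h$. Each row and column therefore keeps at most $2^{h\operatorname{ent}(2\theta)}$ nonzeros.

Let $S$ be the product obtained by making this change in all $2s$ factors. It has at most $2^{2sh\operatorname{ent}(2\theta)}\le H^{\sigma/4}$ nonzeros per column. Changing the factors one at a time shows that $\operatorname{rank}(E-S)\le4sH^{1-\beta}$. Gaussian elimination gives $U$ and $V$. ∎

#### 3.1.3 Evaluating the Requested Entries

We use the theorem of Lotti and Romani [12]: for every $\eta>0$ there is a constant $C_0$ such that, whenever $B\ge y^{C_0}$, a $y\times y$ matrix can be multiplied by a $y\times B$ matrix in $O(By^{1+\eta})$ operations. The algorithm recurses on a fixed bilinear identity over $\mathbb Q$, so it is valid in $\mathbb F_P$ for all large $P$.

Take $\eta=\beta/4$ and set

$$C_1=\max(2C_0,6/\sigma),\qquad h=\left\lfloor\frac{\log_qB}{C_1}\right\rfloor,\qquad H=q^h.$$

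Then $B^{1/C_1}/q\le H\le B^{1/C_1}$. If $h=0$, then $B$ is bounded and ordinary FFTs suffice.

Otherwise, divide the digits into $J=\lfloor d/h\rfloor$ blocks of $h$ digits and a remainder. Let $F'$ be the Fourier matrix of the remainder, which has order at most $H$. Thus $\Phi=F'\otimes E^{\otimes J}$. Define

$$G_0=F'\otimes S^{\otimes J},\qquad G_j=F'\otimes S^{\otimes(j-1)}\otimes V\otimes E^{\otimes(J-j)}\quad(1\le j\le J).$$

Let $U_0=I$, and for $j\ge1$ let $U_j$ apply $U$ to block $j$ and the identity elsewhere. Telescoping with $UV=E-S$ gives $\Phi=\sum_{j=0}^JU_jG_j$. Since $\Phi$ is symmetric,

$$\Phi D\Phi=\sum_{i,j=0}^JG_i^{\mathsf T}K_{ij}G_j,\qquad K_{ij}=U_i^{\mathsf T}DU_j.\tag{2}$$

There are $O(d^2)$ terms, and we evaluate them separately. Put

$$\nu=Q^{1-\sigma/2},\qquad Q'=Q\rho/H=O(QH^{-\beta}).$$

*Applying $G_j$.* The vector $G_0a$ has at most $H\nu$ nonzeros and is computed as a sorted list.

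For $j\ge1$, first apply all factors of $G_j$ except the copies of $E$. This map has at most $H^2Q^{\sigma/4}$ nonzeros per column. Store the result in an array of length $Q'$, and then apply the copies of $E$ one digit at a time. The cost is $\tilde O(H^2\nu+Q')$ per vector.

*Applying $G_i^{\mathsf T}$ at the requested positions.* For $i\ge1$, perform the transposes of the same two steps in reverse order. The first acts on an array of length $Q'$. The second computes each requested entry as an inner product with at most $H^2Q^{\sigma/4}$ terms. The cost is again $\tilde O(H^2\nu+Q')$.

For $i=0$, the requested entries depend on at most $H\nu$ input positions, which we can list.

*Applying $K_{ij}$ when $i=0$ or $j=0$.* The matrix $K_{i0}$ has at most $H$ nonzeros per column, and it acts on a vector with at most $H\nu$ nonzeros. The matrix $K_{0j}$ has at most $H$ nonzeros per row, and at most $H\nu$ of its outputs are needed. Both cases cost $\tilde O(H^2\nu+Q')$ per vector.

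*Applying $K_{ij}$ when $i,j\ge1$.* Since $D$ is diagonal, $K_{ij}$ preserves all digits outside blocks $i$ and $j$. It is therefore block diagonal. It consists of $Q/H^2$ square matrices of order $\rho H$ if $i\ne j$, and of $Q/H$ square matrices of order $\rho$ if $i=j$.

We compute all these matrices once, in $O(QH^4)$ steps. Each has order at most $H^2$, and their orders sum to $Q'$. Since $B\ge H^{2C_0}$, we can apply each one to all $B$ vectors by a single rectangular multiplication. The total cost is

$$O(BQ'H^{\beta/2})=O(BQH^{-\beta/2}).$$

Adding these costs, we evaluate (2) at all requested positions in

$$\tilde O\!\left(QH^4+BH^2Q^{1-\sigma/2}+BQH^{-\beta/2}\right)$$

steps. The choice of $C_1$ gives $H^5\le B$ and $H^3\le B^{\sigma/2}\le Q^{\sigma/2}$, so the first two terms are at most $BQ/H$. The total is $\tilde O(B^{1-\delta}N)$ with

$$\delta=\frac{\beta}{2C_1}.$$

Neither $\delta$ nor the hidden power of $\log N$ depends on $B$. This proves Proposition 2. ∎

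### 3.2 Error and Runtime Analysis of the Selected-Entry Method

From now on, $\delta$ is the constant of Proposition 2 for $\sigma=\kappa/3$.

**Lemma 3.** If $k^\kappa\le W\le k^{O(1)}$, then the $B$ convolutions of Algorithm 1 can be computed exactly in $\tilde O(BkW\min(B,k)^{-\delta})$ steps.

*Proof.* At level $j_0$ all weights are zero. Passing from level $j+1$ to level $j$ doubles the weight of each pair and adds $0$, $1$ or $2$. The new minimum is therefore among the three values tested, and it is the least one whose cell is nonzero. At the end, a pair has weight at most $2W$ exactly when both of its original weights were finite.

All positions lie below $N=2k(2W'+3)$, and $N\ge k^{1+\kappa}$. Every support and request set has size at most $6k$, and

$$6k\le k^{1+\kappa/3}\le N^{1-\kappa/3}.$$

Apply Proposition 2 in each of the $O(\log k)$ rounds, to groups of $\min(B,k)$ vectors. ∎

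**Theorem 1.** Let $L_1,\dots,L_B,R\in[0,1]^k$, and let $M_b$ be the max-convolution of $L_b$ with $R$. In

$$\tilde O\!\left(B\varepsilon^{-1}k\min(B,k)^{-\delta}\right)$$

deterministic steps we can compute estimates satisfying, for all $b$ and $m$,

$$0\le M_b[m]-\widetilde M_b[m]\le\varepsilon\max(M_b[m],k^{-c}).$$

The same guarantee holds for one pair of lengths $n\ge k$ in $\tilde O(\varepsilon^{-1}n\min(n/k,k)^{-\delta})$ steps.

The absolute error is thus at most $\varepsilon$ everywhere. The relative error is also at most $\varepsilon$ wherever the result is at least $k^{-c}$.

*Proof.* Round with $\Delta=\varepsilon/8$ and $\varphi=\varepsilon k^{-c}$, so that $k^\kappa\le W=O(\varepsilon^{-1}\log k)$. Compute $C_b$ by Lemma 3. Return $e^{-\Delta C_b[m]}$, rounded down with relative error at most $\varepsilon/2$.

By (R1), the estimate never exceeds $M_b[m]$. If $M_b[m]\ge\varphi$, then (R2) shows that it is at least $(1-\varepsilon/2)^2M_b[m]\ge(1-\varepsilon)M_b[m]$. Otherwise the error is less than $\varphi$.

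For lengths $n\ge k$, cut $L$ into $\lceil n/k\rceil$ pieces of length $k$. Shift their results into place and take the maximum where they overlap. ∎

### 3.3 Error and Runtime Analysis for Equal Lengths

Let $M_t[m]$ be the $t$-th largest entry of $u^{(m)}$, or zero if there are fewer than $t$ entries. We treat indices with many nearly maximal terms separately from those with few. This division is common in work on min-plus products (see, e.g., [7]).

#### 3.3.1 Accuracy of the Sampled Method

**Lemma 4.** Algorithm 2 takes $\tilde O(\varepsilon^{-1}kt^{-\delta})$ steps. Its estimates never exceed $M[m]$. With high probability, they are at least $M_t[m]-\varepsilon/2$ for all $m$.

*Proof.* Since $P_1>2k$, the congruence $a\ell+aj+b\equiv am+b$ holds exactly when $\ell+j=m$. Each repetition therefore approximates from below the maximum of a subset of $u^{(m)}$.

The lower bound is trivial if $u^{(m)}$ has fewer than $t$ entries. Otherwise, let $X$ count how many of its $t$ largest terms survive. Each survives with probability $k'/P_1\ge1/t$. Any two survive together with probability

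$$\frac{k'(k'-1)}{P_1(P_1-1)}\le\left(\frac{k'}{P_1}\right)^2.$$

Thus $\mathbb EX\ge1$ and $\mathbb EX^2\le\mathbb EX+(\mathbb EX)^2$. It follows that

$$\Pr(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac12.$$

Repetition and a union bound over $m$ give the accuracy claim.

For the runtime, note that $\sqrt k\le k'\le k$ and $\min(P_1/k',k')\ge t/2$. Theorem 1 applies with the same $\kappa$ and a larger constant $c$. ∎

#### 3.3.2 Worst-Case Absolute Error

Exact counts take $\log k$ bits per cell. Counting modulo a small prime allows several cells to share a word, as in Indyk's algorithm for Boolean convolution [10], but a nonzero count may then vanish. This can happen only when the count is large, and Lemma 4 covers that case.

**Theorem 2.** For $L,R\in[0,1]^k$, a randomized algorithm runs in

$$O\!\left(\varepsilon^{-1}k(\log\log k)^2\right)$$

steps and, with high probability, returns estimates with $0\le M[m]-\widetilde M[m]\le\varepsilon$ for all $m$.

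*Proof.* Write the runtime in Lemma 4 as $O(\varepsilon^{-1}kt^{-\delta}\log^ak)$, where $a$ does not depend on $t$. Run Algorithm 2 with $t=\lceil(\log k)^{(a+1)/\delta}\rceil$. This takes $O(k/\varepsilon)$ steps.

Choose a prime $P_0\in(t,2t]$. For each $j\ge0$ with $2^{-j}>\varepsilon$, round the inputs with

$$\Delta_j=2^j\varepsilon/16,\qquad\varphi_j=2^{-j-1},$$

and compute all cells modulo $P_0$. At each index, find the least $w$ with a nonzero residue, if there is one. Record $e^{-\Delta_jw}$, rounded down by at most $\varepsilon/4$. Return the largest of zero, these values and the sampled estimate.

*Error.* By (R1) and Lemma 4, no estimate exceeds $M[m]$. If $M[m]\le\varepsilon$, there is nothing more to prove. Otherwise, choose $j$ with $2^{-j-1}<M[m]\le2^{-j}$, and let $C[m]$ be the least weight for this rounding. By (R1) and (R2), every pair of weight $C[m]$ has product at least

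$$e^{-\Delta_jC[m]}\ge M[m]-\varepsilon/4.$$

If there are at most $t$ such pairs, their count is nonzero modulo $P_0$, and the recorded value is at least $M[m]-\varepsilon/2$. If there are more, then $M_t[m]\ge M[m]-\varepsilon/4$, and the sampled estimate is at least $M[m]-3\varepsilon/4$.

*Runtime.* The grid for $j$ has $N_j=O(k(j+1)/(2^j\varepsilon))$ cells, so $\sum_jN_j=O(k/\varepsilon)$. Rounding costs $\tilde O(k)$ in total, which is absorbed because $1/\varepsilon\ge k^\kappa$.

To compute a grid, pack

$$g=\left\lfloor\frac{\log_2k}{8\lceil\log_2P_0\rceil}\right\rfloor=\Theta\!\left(\frac{\log k}{\log\log k}\right)$$

consecutive input coefficients into one element of the ring $\mathbb F_{P_0}[y]/(y^{2g})$. A product of two packed inputs has degree less than $2g$, so nothing is truncated. Ring elements occupy at most $\frac14\log_2k$ bits. Tables built in $\tilde O(\sqrt k)$ steps therefore give constant-time ring arithmetic.

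Over any ring, polynomials of degree $N'$ can be multiplied in $O(N'\log N'\log\log N')$ ring operations [6]. With $N'=\lceil N_j/g\rceil$, this takes $O(N_j(\log\log k)^2)$ steps. Packing and unpacking take $O(N_j)$ steps. Summing over $j$ proves the bound. ∎

#### 3.3.3 A Polynomial Saving Outside One Range of Gaps

A larger $t$ gives a polynomial saving. The error can then exceed $\varepsilon$, but only at indices whose leading terms are spaced on a scale close to $\varepsilon$.

**Theorem 3.** Let $L,R\in[0,1]^k$ and $5\le t\le\sqrt k$. In $\tilde O(\varepsilon^{-1}kt^{-\delta})$ steps we can compute estimates that, with high probability, satisfy

$$M_t[m]-\varepsilon/2\le\widetilde M[m]\le M[m]$$

at every index, and have error at most $\varepsilon$ at every index except possibly those with

$$\varepsilon/2<M[m]-M_t[m]\le\varepsilon t^2.$$

*Proof.* Lemma 4 gives the first claim and handles gaps of at most $\varepsilon/2$. A gap greater than $\varepsilon t^2$ can occur only if $\varepsilon t^2<1$. In that case we also isolate the maximizing pair by sampling, as in [15].

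Round with $\Delta=\varepsilon t^2/8$ and $\varphi=\varepsilon t^2$. Keep each entry of $R$ independently with probability $1/t$. Two exact convolutions give, for each cell, the number of surviving pairs and the sum of their indices $\ell$. A cell with count one thus identifies a pair. We evaluate its product and use it as a further candidate.

Suppose that $M[m]-M_t[m]>\varepsilon t^2$. By (R1) and (R2), every pair in the cell of a maximizing pair has product at least $M[m]-\varepsilon t^2/2>M_t[m]$. That cell therefore holds fewer than $t$ pairs. The maximizing pair is its only survivor with probability at least $t^{-1}(1-1/t)^t\ge1/(4t)$.

After $O(t\log k)$ repetitions, all such indices are solved with high probability. Each repetition costs $\tilde O(k/(\varepsilon t^2))$, for a total of $\tilde O(k/(\varepsilon t))$. ∎

For fixed inputs and $t=k^\eta$, each index is exceptional only when $\log_k(1/\varepsilon)$ lies in one interval of length $2\eta+o(1)$. The constant $\eta>0$ can be arbitrarily small.

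### 3.4 Application to Hidden Markov Models With a Toeplitz Transition Matrix

Consider $k$ states and $T$ observations. Give a path the score

$$\prod_{i=1}^T\psi_i(x_i)\prod_{i=1}^{T-1}R[x_{i+1}-x_i].$$

The nonnegative tables $\psi_i$ contain the likelihoods, the prior and any normalizing factors, and each is scaled to have maximum $1$. We assume that all $2k-1$ transition values lie in $[k^{-c},1]$.

**Theorem 4.** A path with score at least $e^{-\varepsilon T}$ times the optimum can be found deterministically in

$$\tilde O\!\left(T\varepsilon^{-1}k\min(\lceil\varepsilon T\rceil,k)^{-\delta}\right)$$

steps.

*Proof.* An optimal path never uses a state with $\psi_i(x_i)<k^{-2c}$. Replacing it by a state with $\psi_i=1$ would increase the score, since the two adjacent transitions lose a factor of at most $k^{2c}$.

Round all tables with $\Delta=\varepsilon/8$ and $\varphi=k^{-2c}$. Every transition then has a finite weight of at most $W=\Theta(\varepsilon^{-1}\log k)$. Let $w^*$ be the least weight of a path. A path has fewer than $2T$ factors, so $e^{-\Delta w^*}$ is at least $e^{-4\Delta T}$ times the optimal score.

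As in block-parallel Viterbi decoding, cut the sequence into $B=\lceil T/W\rceil$ segments of length at most $W$. Find a least-weight path in each segment, with free endpoints, and concatenate these paths. The segment weights sum to at most $w^*$. The joins add at most $(B-1)W\le T$. The resulting score is therefore at least $e^{-5\Delta T}\ge e^{-\varepsilon T}$ times the optimum.

Within a segment, a forward step is a $(\min,+)$-convolution with the transition weights, followed by addition of the weights of $\psi_i$. Before each convolution, subtract the minimum from the forward vector and treat entries greater than $W$ as $\infty$. These entries cannot contribute, because a state of value zero reaches every state at cost at most $W$.

All segments use the same transition vector. We advance them together by Lemma 3, padding the forward vectors to length $2k-1$. There are at most $\min(T,W)$ rounds, with $B\min(T,W)\le2T$ and $B=\Omega(\lceil\varepsilon T\rceil/\log k)$. This gives the stated runtime. Backtracking through the stored forward vectors takes $O(Tk)$ further steps. ∎

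## 4 Discussion

Proposition 1 shows that a method which examines a fixed list of norms at each index needs about $1/\varepsilon$ of them. The selected-entry method avoids that cost by using the sparsity of the rounded inputs and requested outputs inside the Fourier transform. A full transform is computed only for the shared vector.

### 4.1 Size of the Saving

The improvements are asymptotic, and the methods have not been implemented. The parameters above give $\beta=\Omega(\kappa^3/\log^2(2/\kappa))$. With the rectangular multiplication bound $C_0=O(1/\eta)$ reported in [9, Section 3.3], this yields $\delta=\Omega(\kappa^6/\log^4(2/\kappa))$. We claim no improvement for constant $\varepsilon$.

### 4.2 Multidimensional Max-Convolution

Tensors of a fixed dimension and a common shape can be padded and flattened with a constant-factor increase in size. The bound for a shared $R$ in Theorem 1, and Theorems 2 and 3, therefore hold with $k$ equal to the number of entries.

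### 4.3 The Remaining Case

It remains open whether one pair of length $k$ can be max-convolved with error $k^{-\kappa}$ in $k^{1+\kappa-\Omega(1)}$ steps for every $\kappa>0$. By Theorem 3, it would suffice to handle the indices where the largest and the $k^\eta$-th largest terms differ by between $\varepsilon/2$ and $\varepsilon k^{2\eta}$, for any one small constant $\eta>0$.
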